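# Optimal Patience and a Critical Cost of Delay in a Finite-Population Gaussian Global Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-stage Gaussian global game of Park, Touri and Vasconcelos with a large but finite number $N$ of agents, fixed noise variance $\sigma^2$, and a small cost of delay $\delta$. With infinitely many agents and Pareto-dominant second-stage play, welfare tends to the first best as $\delta\to0$. We ask how small $\delta$ should be with $N$ agents. The least welfare loss over all discount factors and all Bayesian Nash equilibria is $N^{-1/(2+\sigma^2)+o(1)}$, and attaining it requires $\delta=N^{-1/(2+\sigma^2)+o(1)}$. For homogeneous threshold equilibria that respond monotonically to early participation, we also find a sharp transition at an explicit cost $\delta_N^{\rm c}=N^{-1/(1+\sigma^2)+o(1)}$. If $\delta_N^{\rm c}\ll\delta\ll1$, some of these equilibria approach the first best. If $\delta\ll\delta_N^{\rm c}$, their limiting cutoffs for the fundamental are exactly $1/2,1/3,1/4,\dots$ and $0$, whereas the efficient cutoff is $1$.

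## I. Introduction

Suppose that $N$ agents must decide whether to join a task of unknown difficulty. Each can commit at once, or wait, see how many others committed, and join at a discount. A designer chooses the discount. Cheap delay wastes little payoff, but it leaves few early movers, and they are the only source of public information. How patient should the agents be made?

We answer this question in the model of Park, Touri and Vasconcelos [1], a global game [2], [3] motivated in part by robotic task allocation [4]. In its infinite-population version the trade-off is absent. Any positive fraction of early movers reveals the difficulty exactly, so under the equilibrium selection of [1] welfare approaches the first best as delay becomes free. For finite populations, [1] states equilibrium conditions and compares participation at small discount factors, leaving the existence of threshold equilibria open.

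The closest earlier work treats a continuum or two players. Dasgupta [5], [6] studies delay in a continuum, and finds in [6] that intermediate delay costs are best as noise vanishes. Larson [7] shows in a two-player global game that inefficiency vanishes with the cost of delay. Gale [8] shows under complete information that short periods and many players have opposite effects on efficiency. Without payoff externalities, it is known that few agents may move first in a large population, so that little is learned [9]–[11]. Signaling by a designated leader is studied in [12], [13], and mean-field equilibria that are not limits of finite games appear in [14]. To our knowledge, these works contain neither the rates nor the set of cutoffs obtained here.

We first identify a critical cost of delay for monotone threshold equilibria. For vanishing costs well above it, we construct exact equilibria that approach the first best. Well below it, the marginal early mover acts mainly because she may complete a quorum of $k$ agents. The task is then undertaken, in the limit, exactly when its difficulty is below $1/k$. Every $k\ge2$ occurs, and the efficient value $k=1$ does not. Finally, we prove a lower bound on the loss of every equilibrium, including asymmetric, mixed and non-threshold ones, which determines the optimal discount factor up to subpolynomial factors in $1-\gamma$.

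Section II states the model, and Section III develops the equilibrium conditions. Section IV describes the transition, Section V finds the optimal rate, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

### A. Agents, information and feedback

The fundamental is $\Theta\sim\mathcal N(0,1)$. Agent $i\in\{1,\dots,N\}$ observes $Y_i=\Theta+Z_i$, with independent noises $Z_i\sim\mathcal N(0,\sigma^2)$. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, $g(y\mid\theta)$ for the signal density, and $f(y)$ for its marginal. With $\alpha=1/(1+\sigma^2)$, the posterior density $f(\theta\mid y)$ is that of $\mathcal N(\alpha y,\alpha\sigma^2)$.

Agent $i$ chooses $A_i^{(1)},A_i^{(2)}\in\{0,1\}$ subject to $F_i=A_i^{(1)}+A_i^{(2)}\le1$. Between the stages, everyone observes $K=\sum_iA_i^{(1)}$. Final participation is $F=\frac1N\sum_iF_i$.

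### B. Policies, utility, and equilibrium

A policy chooses $A_i^{(1)}$ from $Y_i$, and $A_i^{(2)}$ from $(Y_i,K)$, possibly using independent private randomization. The utility is
$$u_i=\big(A_i^{(1)}+\gamma A_i^{(2)}\big)(F-\Theta),\qquad\gamma\in(0,1).$$
We call $\delta=1-\gamma$ the *cost of delay*.

**Definition 1.** A policy profile, not necessarily homogeneous, is a *Bayesian Nash equilibrium* (BNE) if no agent can raise $\mathbb E[u_i]$ by changing her policy.

### C. Welfare

Since $u_i\le(1-\Theta)^+$, the first-best welfare is $W^\star=\mathbb E[(1-\Theta)^+]$. The *loss* of a profile is
$$L=W^\star-\frac1N\sum_i\mathbb E[u_i].$$
In the infinite-population equilibrium of [1], waiting guarantees $\gamma W^\star$, so $L\le\delta W^\star$.

Throughout, $\sigma>0$ is fixed, $\gamma$ depends on $N$, and limits are taken as $N\to\infty$. The letters $c,C$ denote positive constants independent of $N$. We put $T=\sigma\sqrt{2\log N}$.

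## III. Preliminaries on Threshold Policies

**Definition 2.** A *homogeneous threshold policy* consists of $\tau\in\mathbb R$ and $\lambda_0,\dots,\lambda_{N-1}\in[\tau,\infty]$. An agent acts early if $Y_i\le\tau$. If she delayed and $K=j$, she acts if $Y_i\le\lambda_j$. The policy is *monotone* if $\lambda_j$ is nondecreasing in $j$. Its *quorum* is then $k=\min\{j:\lambda_j>\tau\}$, with $k=N$ if there is no such $j$.

Requiring $\lambda_j\ge\tau$ loses nothing, since $\lambda_j=\tau$ already means that nobody follows. Define
$$p(\theta)=\Phi\Big(\frac{\tau-\theta}\sigma\Big),\qquad b_j=\binom{N-1}jp^j(1-p)^{N-1-j},\qquad r_j(\theta)=\mathbb P(Y\le\lambda_j\mid Y>\tau,\theta).$$
Suppose that $j$ other agents act early. Given $\theta$, an agent who joins late expects participation $X_j$, and one who joins early expects $\hat X_j$, where
$$X_j=1-\frac{N-1-j}N(1-r_j),\qquad\hat X_j=1-\frac{N-1-j}N(1-r_{j+1}),$$
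and $\hat X_{N-1}=1$. The two differ because an early mover raises $K$ by one. This effect disappears with infinitely many agents, but it drives Theorem 2.

Let $P_j(y)$ be the probability that $j$ others act early, given $Y_i=y$. Let $\mathbb E_{j,y}$ denote expectation under the corresponding posterior
$$q_{j,y}(\theta)\propto\phi(\theta)g(y\mid\theta)b_j(\theta).$$
In the likelihood-ratio order, this posterior increases with $y$ and decreases with $j$. Since $0<-(\log\Phi)''<1$, it satisfies $0<-(\log q_{j,y})''\le1+N/\sigma^2$. By the Cramér–Rao inequality, its variance is at least $\sigma^2/(N+\sigma^2)$.

The undiscounted value of joining late is $v_j(y)=\mathbb E_{j,y}[X_j-\Theta]$. Because $r_j$ is nonincreasing in $\theta$,
$$v_j'(y)=\sigma^{-2}\operatorname{Cov}_{j,y}(X_j-\Theta,\Theta)\le-\frac1{N+\sigma^2}.\tag{1}$$
Thus $v_j$ has a unique root. For a monotone policy we also have $v_j\le v_{j+1}$.

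**Lemma 1.** Let
$$D(y)=\sum_jP_j(y)\Big(\mathbb E_{j,y}[\hat X_j-X_j]+\delta v_j(y)^+-v_j(y)^-\Big).$$
A homogeneous threshold policy is a BNE if and only if

(a) each $\lambda_j$ is the maximum of $\tau$ and the root of $v_j$, and

(b) $D\ge0$ on $(-\infty,\tau]$ and $D\le0$ on $[\tau,\infty)$.

*Proof.* Every count has positive probability, so (a) is second-stage optimality by (1). Acting early yields $\sum_jP_j\mathbb E_{j,y}[\hat X_j-\Theta]$, and delaying optimally yields $\gamma\sum_jP_jv_j^+$. Their difference is the continuous function $D$. ∎

The next lemma rests on the uniform-rank, or Laplacian, property of a marginal agent [3]. The function $\nu_j(\theta)=Ng(\tau\mid\theta)b_j(\theta)$ is the probability density of $\tau-Z_{(j+1)}$, where $Z_{(j+1)}$ is the $(j+1)$-th smallest noise. For a monotone policy with quorum $k$, define
$$I=\sum_j\int\phi\,(\hat X_j-X_j)\,\nu_j,\qquad R=\sum_{j<k}\int\phi\,\Big(\theta-\frac{j+1}N\Big)\nu_j,\qquad Q=\sum_{j\ge k}\int\phi\,(X_j-\theta)\,\nu_j,$$
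and $\Gamma=I-R+\delta Q$. Here $\phi=\phi(\theta)$ is a multiplicative weight and the integrals are over $\theta$. The three terms measure influence on others, the risk of missing the quorum, and the discount saved.

**Lemma 2.** Consider a monotone policy.

(a) If Lemma 1(a) holds, then $Nf(\tau)D(\tau)=\Gamma$, the terms of $R$ are nonnegative, and those of $Q$ are positive.

(b) We have $|Q|\le CNf(\tau)(1+|\tau|)$ and $0\le I\le C$. If $\tilde\nu_j$ denotes $\nu_j$ for a population of size $N-1$, then
$$I=\sum_{j=0}^{N-2}\int_{\lambda_j}^{\lambda_{j+1}}\!\int\phi(\theta)g(z\mid\theta)\tilde\nu_j(\theta)\,d\theta\,dz.\tag{2}$$

*Proof.* We have $Nf(\tau)P_j(\tau)q_{j,\tau}=\phi\nu_j$. Under Lemma 1(a), $v_j(\tau)>0$ exactly when $j\ge k$, which gives (a). The bound on $Q$ follows from $|X_j-\theta|\le1+|\theta|$. Formula (2) follows from $\tilde\nu_j=\frac{N-1-j}{N(1-p)}\nu_j$. Its inner integral is at most $Cf(z)$, because $\phi(\theta)g(z\mid\theta)=f(z)f(\theta\mid z)$. ∎

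Define $\theta_j$ by $p(\theta_j)=(j+1)/(N+1)$. This is the state indicated by the count $j$.

**Lemma 3.** (a) Uniformly in $j$ and $\tau$, we have $\theta_j-\theta_{j+1}\to0$ and $\nu_j(|\theta-\theta_j|>\epsilon)\to0$ for each $\epsilon>0$. The latter also holds for $\tilde\nu_j$.

(b) Suppose that $\tau\to-\infty$, $\theta_j\to t\in\mathbb R$, and $\tau-1\le y\le\min\{j-\frac13,2\}|\tau|$. For each $\epsilon>0$ and all large $N$,
$$\mathbb P_{j,y}(|\Theta-t|>\epsilon+x)\le e^{-x|\tau|/(4\sigma^2)}\quad\text{for all }x\ge0.$$

*Proof.* See Appendix A.

## IV. Large-Population Equilibria

### A. The critical cost of delay

Define
$$\delta_N^{\rm c}=N^{-\alpha}e^{-\alpha T}T^{\alpha-2},\qquad\omega=\delta/\delta_N^{\rm c}.$$
Let $n(\tau)=Np(1)$ be the expected number of early movers at the efficient cutoff, and let $G(\tau)=\delta Nf(\tau)(1-\alpha\tau)$. By Lemma 2, $|\delta Q|\le CG$ when $\tau\le0$.

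**Lemma 4.** If $\tau\to-\infty$, then $d\log G/d\log n\to1-\alpha$ and $G\asymp\omega\,n^{1-\alpha+o(1)}$.

*Proof.* The derivatives in $\tau$ satisfy $(\log G)'\sim\alpha|\tau|$ and $(\log n)'\sim|\tau|/\sigma^2$, and $\alpha\sigma^2=1-\alpha$. It remains to show that $G\asymp\omega$ when $n=1$. There $\tau=1-\sigma u$ with $\Phi(-u)=1/N$, so $\sigma u=T+o(1)$ and $e^{-u^2/2}\asymp T/N$. Hence $f(\tau)\asymp(T/N)^{1-\alpha}e^{\alpha T}$, as required. ∎

### B. Above the critical cost

**Theorem 1.** Suppose that $\delta\to0$ and $\omega\to\infty$. For all large $N$ there is a monotone threshold BNE with
$$L\le2\delta+\omega^{-(1+\sigma^2)+o(1)}.$$

*Proof.* See Appendices B and C.

### C. Below the critical cost

**Theorem 2.** Suppose that $\omega\to0$.

(a) Along every sequence of monotone threshold BNE, the quorum $k=k_N$ is at least $2$ for large $N$. Moreover, $\tau\to-\infty$, $\theta_{k-1}-1/k\to0$, and
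$$\mathbb E\,\big|F-\mathbb 1(\Theta<1/k)\big|\to0.$$

(b) For every fixed $k\ge2$ and all large $N$, there is a monotone threshold BNE with quorum $k$.

*Proof.* See Appendix D.

Letting $k$ grow slowly in (b) gives the cutoff $0$. The limiting cutoffs are therefore exactly $1/2,1/3,\dots$ and $0$, for every $\sigma$.

**Remark 1.** The intuition is as follows. Near the cutoff $t$, the marginal agent regards the counts $0,\dots,k-1$ as equally likely. At one of them she completes the quorum and gains $1-t$. At each of the others she loses $t$. Indifference gives $t=1/k$.

Excluding $k=1$ needs a finer comparison. After a single early move, the marginal follower has almost the information that the pivotal early mover had, together with an unfavorable signal of her own. If that follower breaks even, the marginal early mover strictly gains, and so cannot be indifferent.

Say that a threshold policy has *Pareto-dominant continuation* if each $\lambda_j$ is the largest solution of Lemma 1(a), given $\tau$. Since payoffs increase with participation, this is the finite-population counterpart of the selection rule in [1].

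**Corollary 1.** Suppose that $\omega\to0$.

(a) Monotone threshold BNE satisfy $L=\int_{1/k}^1(1-\theta)\phi(\theta)\,d\theta+o(1)$. In particular, $L>0.039$ for large $N$.

(b) For large $N$, no homogeneous threshold BNE has Pareto-dominant continuation.

*Proof.* Welfare equals $\mathbb E[F(F-\Theta)]+O(\delta)$, so (a) follows from Theorem 2.

For (b), let $V_j(\lambda)$ be $v_j(\lambda)$ computed with $\lambda_j=\lambda$. It is continuous, negative for large $\lambda$, and nondecreasing in $j$. The largest solution is therefore $\max(\{\tau\}\cup\{\lambda\ge\tau:V_j(\lambda)\ge0\})$, which is nondecreasing in $j$.

If such equilibria existed for infinitely many $N$, Theorem 2 would give a subsequence with $k\ge2$ and $\theta_{k-1}\to t\le1/2$. Lemma 3(b) then gives $V_{k-1}(1)\to\Phi((1-t)/\sigma)-t>0$. Thus $\lambda_{k-1}\ge1>\tau$, contradicting the definition of $k$. ∎

## V. Coordination Efficiency

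Could a different kind of equilibrium improve on Theorem 1, for example one with a few designated early movers? The next result shows that none improves the exponent. Define
$$\beta(a)=\min\big\{a,\ (1-(1+\sigma^2)a)^+\big\}.$$

**Theorem 3.** Suppose that $\log(1/\delta)/\log N\to a\in[0,\infty]$. Every sequence of BNE satisfies
$$L\ge N^{-\beta(a)-o(1)}.$$
This remains true if the feedback also reveals the identities of the early movers.

*Proof.* See Appendix E.

### A. How patient should the agents be?

**Corollary 2.** (a) If $\delta=N^{-a+o(1)}$ with $0<a<1/(1+\sigma^2)$, the infimum of $L$ over all BNE is $N^{-\beta(a)+o(1)}$.

(b) We have
$$\inf_{\gamma\in(0,1)}\ \inf_{\rm BNE}L=N^{-1/(2+\sigma^2)+o(1)}.$$
This rate is attainable if and only if $1-\gamma=N^{-1/(2+\sigma^2)+o(1)}$.

*Proof.* In (a), $\omega=N^{\alpha-a+o(1)}$, so the bounds of Theorems 1 and 3 match. For (b), note that $\beta$ has its unique maximum $1/(2+\sigma^2)$ at $a=1/(2+\sigma^2)$. Apply (a) at this value, and apply Theorem 3 along subsequences on which $\log(1/\delta)/\log N$ converges in $[0,\infty]$. ∎

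**Remark 2.** Agents who simply obey a prescribed policy can do better. Estimate (7) below does not use equilibrium, and with $k=\lfloor\sqrt N\rfloor$ and $\delta=N^{-1/2}$ it gives $L\le N^{-1/2+o(1)}$. Incentives thus cost a polynomial factor at every noise level.

## VI. Conclusions and Future Work

In this game, the best cost of delay for $N$ agents is $N^{-1/(2+\sigma^2)+o(1)}$. Lowering it further first slows convergence. Once $\delta\ll\delta_N^{\rm c}$, monotone threshold equilibria no longer approach the first best, and their positive limiting cutoffs form a harmonic sequence starting at $1/2$.

We have not described the window $\delta\asymp\delta_N^{\rm c}$. Below it, for equilibria outside the monotone threshold class, we have shown only that the loss cannot decay polynomially. It would also be interesting to know whether garbling the feedback can close the gap in Remark 2.

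## References

[1] S. Park, B. Touri, and M. M. Vasconcelos, "Strategic delay and coordination efficiency in global games," arXiv:2604.05298, 2026.

[2] H. Carlsson and E. van Damme, "Global games and equilibrium selection," *Econometrica*, vol. 61, 1993.

[3] S. Morris and H. S. Shin, "Global games: Theory and applications," in *Advances in Economics and Econometrics*, Cambridge University Press, 2003.

[4] M. M. Vasconcelos and B. Touri, "On the coordination efficiency of strategic multi-agent robotic teams," *IEEE Conference on Decision and Control*, 2023.

[5] A. Dasgupta, "Coordination and delay in global games," *Journal of Economic Theory*, vol. 134, 2007.

[6] A. Dasgupta, "Coordination, learning, and delay," working paper, London School of Economics, 2002.

[7] N. Larson, "Strategic delay and efficiency in global games," working paper, University College London, 2003.

[8] D. Gale, "Dynamic coordination games," *Economic Theory*, vol. 5, 1995.

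[9] C. Chamley and D. Gale, "Information revelation and strategic delay in a model of investment," *Econometrica*, vol. 62, 1994.

[10] C. Chamley, "Delays and equilibria with large and small information in social learning," *European Economic Review*, vol. 48, 2004.

[11] P. Murto and J. Välimäki, "Delay and information aggregation in stopping games with private information," *Journal of Economic Theory*, vol. 148, 2013.

[12] G. Corsetti, A. Dasgupta, S. Morris, and H. S. Shin, "Does one Soros make a difference? A theory of currency crises with large and small traders," *Review of Economic Studies*, vol. 71, 2004.

[13] P. Kyriazis and E. Lou, "The signaling role of leaders in global games," arXiv:2209.12426, 2022.

[14] M. Nutz, J. San Martin, and X. Tan, "Convergence to the mean field game limit: A case study," arXiv:1806.00817, 2018.

## Appendix

### A. Proof of Lemma 3

Let
$$\kappa(\theta)=\frac{g(\tau\mid\theta)}{p(1-p)}=-\frac d{d\theta}\log\frac p{1-p}.$$
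Mills' ratio gives $\kappa\ge c(1+|\theta-\tau|)$. As $\tau\to-\infty$, it also gives, uniformly for bounded $\theta$,
$$\kappa(\theta)=\frac{\theta-\tau}{\sigma^2}+o(1),\qquad(\log p)'(\theta)\sim-\frac{|\tau|}{\sigma^2}.\tag{3}$$

(a) Under $\nu_j$, the odds $p/(1-p)$ are a ratio of independent gamma variables with shapes $j+1$ and $N-j$. At $\theta_j$ the odds equal $(j+1)/(N-j)$. With $m=\min\{j+1,N-j\}$, the log-odds therefore deviate from their value at $\theta_j$ by $O(m^{-1/2})$ in probability. Between $\theta_j$ and $\theta_{j+1}$ they change by $O(1/m)$.

Along a subsequence, either $m\to\infty$, or $m$ is bounded and $|\theta_j-\tau|\to\infty$. In both cases the lower bound on $\kappa$ proves the claims. The corresponding center of $\tilde\nu_j$ lies in $[\theta_{j+1},\theta_j]$.

(b) Direct differentiation gives
$$(\log q_{j,y})'(\theta)=\kappa(\theta)\big((N-1)p(\theta)-j\big)+\frac{y-\theta}{\sigma^2}-\theta.\tag{4}$$
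If a log-concave density $q$ has $(\log q)'(\theta^\circ)\le-M<0$, then $q(\theta+x)\le e^{-Mx}q(\theta)$ for $\theta\ge\theta^\circ$ and $x\ge0$. Hence
$$\mathbb P(\Theta>\theta^\circ+x)\le e^{-Mx}\,\mathbb P(\Theta>\theta^\circ),\qquad\mathbb E\Theta\le\theta^\circ+1/M.\tag{5}$$
The mirror statement holds for the left tail.

By (3), $Np(t+\epsilon)/(j+1)\to0$ and $Np(t-\epsilon)/(j+1)\to\infty$. For large $N$, expression (4) is therefore at most $-|\tau|/(4\sigma^2)$ at $t+\epsilon$, and at least $|\tau|/(4\sigma^2)$ at $t-\epsilon$. Apply (5) on both sides. ∎

### B. An existence lemma

Let $k=k_N\ge2$. Let $[\tau_-,\tau_+]$ be intervals with $\tau_+\to-\infty$, on which $\theta_{k-1}$ stays in a fixed compact subset of $(0,\infty)$. This implies $k/N\to0$ and $|\tau|\le T+O(1)$.

Put $\Lambda=lT$, where either $k$ is constant and $l=3/2$, or $l=3$. Call a monotone policy *admissible* if it has quorum $k$, $\tau\in[\tau_-,\tau_+]$, and $\lambda_k\ge\Lambda$. Since $\sum_jb_j(N-1-j)=(N-1)(1-p)$, admissible policies satisfy
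$$\sum_{j\ge k}b_j(1-X_j)\le\mathbb P(Y>\Lambda\mid\theta).\tag{6}$$

**Lemma 5.** Suppose that, for large $N$:

(i) every admissible policy has $v_k(\Lambda)\ge0$;

(ii) $\Gamma$ has one strict sign on all admissible policies with $\tau=\tau_-$, and the opposite sign on all those with $\tau=\tau_+$.

Then, for large $N$, some admissible policy is a BNE.

*Proof.* **Fixed point.** For $j\ge k$, let $\lambda_j'$ be the root of $v_j$. These roots are continuous in the policy, nondecreasing in $j$, and at least $\Lambda$ by (i). Since $v_j(y)\le1-\mathbb E_{j,y}\Theta$, they have a common upper bound $\bar\Lambda_N$.

Apply Brouwer's theorem on the compact convex set
$$\tau_-\le\tau\le\tau_+,\qquad\Lambda\le\lambda_k\le\dots\le\lambda_{N-1}\le\bar\Lambda_N.$$
The map sends $\lambda$ to $\lambda'$, and $\tau$ to the projection of $\tau\pm\Gamma$ onto $[\tau_-,\tau_+]$. By (ii), the sign can be chosen so that both endpoints move inward. A fixed point then has $\Gamma=0$ and $v_j(\lambda_j)=0$ for $j\ge k$.

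Lemma 3(b) gives $v_{k-1}(\tau-1)=k/N-\mathbb E_{k-1,\tau-1}\Theta<0$. Hence $v_j(y)<0$ for all $j<k$ and $y\ge\tau-1$. So Lemma 1(a) holds and $D(\tau)=0$.

**First-stage optimality.** For $y>1/\alpha$, acting early yields at most $1-\alpha y<0$, so $D(y)<0$. For $y\le1/\alpha$, write
$$\frac D{P_{k-1}}=\rho+m+\sum_{j\ne k-1}\frac{P_j}{P_{k-1}}(\delta v_j^+-v_j^-),$$
where, with $\psi=\sum_{j\ge k}b_j(\hat X_j-X_j)\ge0$,
$$\rho(y)=\frac{\mathbb E[\psi(\Theta)\mid Y=y]}{P_{k-1}(y)},\qquad m(y)=\frac{N-k}N\mathbb E_{k-1,y}[r_k]+\delta v_{k-1}^+-v_{k-1}^-.$$

The ratio $P_{j+1}/P_j=\mathbb E_{j,y}[b_{j+1}/b_j]$ decreases in $y$. Also, $v_j\ge0$ on this range when $j\ge k$. So each term of the sum is at least its value at $\tau$ when $y\le\tau$, and at most that value when $y\ge\tau$. The function $m$ is nonincreasing, and by (1) its slope is at most $-1/(N+\sigma^2)$ on $[\tau-1,\infty)$.

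It now suffices to show that $\rho$ and $\rho'$ are $o(1/N)$ uniformly on $[\tau-1,1/\alpha]$. Indeed, $\rho+m$ then decreases on that interval, while for $y<\tau-1$,
$$\rho(y)+m(y)\ge m(\tau)+\frac1{N+\sigma^2}>\rho(\tau)+m(\tau).$$

Write $y=-sT$, so that $-o(1)\le s\le1+o(1)$, and put $B=N^{-\alpha s^2}/k\ge N^{-2}$. On $|\theta-\theta_{k-1}|\le1$, we have $f(\theta\mid y)=N^{-\alpha s^2+o(1)}$, and (3) gives $Ng(\tau\mid\theta)\le kN^{o(1)}$. By Lemma 3(a),
$$P_{k-1}(y)=\int\frac{f(\theta\mid y)}{Ng(\tau\mid\theta)}\,\nu_{k-1}(\theta)\,d\theta\ge N^{-o(1)}B.$$
Given $Y=y$, another agent's signal has law $\mathcal N(\alpha y,(1+\alpha)\sigma^2)$. So (6) gives
$$\mathbb E[\psi\mid y]\le N^{-(l+\alpha s)^2/(1+\alpha)}\le N^{-l^2/2-\alpha s^2+o(1)}\le N^{-9/8+o(1)}B.$$
Thus $\rho=o(1/N)$. For any $[0,1]$-valued function $\zeta(\Theta)$, Hölder's inequality gives
$$\Big|\frac d{dy}\mathbb E[\zeta\mid y]\Big|=\sigma^{-2}|\operatorname{Cov}(\zeta,\Theta\mid y)|\le C\,\mathbb E[\zeta\mid y]^{0.99}.$$
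Applying this to $\psi$ and $b_{k-1}$ yields $|\rho'|\le C\,\mathbb E[\psi\mid y]^{0.99}P_{k-1}^{-1.01}\le N^{-1.07+o(1)}$. ∎

### C. Proof of Theorem 1

Fix $\eta\in(0,1/4)$ and take $\Lambda=3T$. Let $\epsilon_k=k^{-1/2+\eta}$ and $n_k=k(1-2\epsilon_k)$, and define $\tau_k$ by $n(\tau_k)=n_k$.

**Choice of the quorum.** Put
$$H_k(\tau)=\sum_{j<k}\int\phi(\theta)\Big(\gamma\theta+\delta-\frac{j+1}N\Big)\nu_j(\theta)\,d\theta.$$
We have $G=\delta\sum_j\int\phi(\theta)(1-\theta)\nu_j$. For admissible policies, Lemma 2(b) and (6) therefore give
$$\Gamma=G-H_k+I-\delta\sum_{j\ge k}\int\phi\,(1-X_j)\,\nu_j=G-H_k+O(1).$$

If $k\to\infty$ and $k=o(N)$, then $\tau_k\to-\infty$ and $H_k(\tau_k)\sim\phi(1)k$. Indeed, the terms of $H_k$ are bounded, and $\theta_j\to1$ whenever $j\asymp k$.

At $k=\lceil\sqrt\omega\rceil$, Lemma 4 gives $G(\tau_k)\ge c\omega\gg k$. At the larger value $k=\lceil\delta N\rceil$, we have $G(\tau_k)=o(\delta N)=o(k)$. Between them there is thus a $k\le\delta N$ with
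$$G(\tau_k)\ge H_k(\tau_k),\qquad G(\tau_{k+1})<H_{k+1}(\tau_{k+1}).$$
For this $k$ we have $G(\tau_k)\asymp k$, so Lemma 4 gives $k=\omega^{1/\alpha+o(1)}$.

**Condition (ii).** Define $\tau_\pm$ by $n(\tau_\pm)=n_k\pm\sqrt k$. On this interval $\theta_{k-1}\to1$, and $dG/dn\ge c$ by Lemma 4. Changing $\tau$ translates each $\nu_j$, so $|dH_k/d\tau|\le Ck$. Since $dn/d\tau\ge ck|\tau|$, we obtain $d(G-H_k)/dn\ge c$.

We also have $0<n_{k+1}-n_k\le1$ and $|H_{k+1}-H_k|\le C$. Hence $G-H_k\ge c\sqrt k$ at $\tau_+$, and $G-H_k\le C-c\sqrt k$ at $\tau_-$. This proves (ii).

**Condition (i).** Let $h=\sigma^2\epsilon_k/|\tau_k|$. By (3), for fixed $x$ and uniformly on $[\tau_-,\tau_+]$,
$$Np(1-xh)=k\big(1+(x-2+o(1))\epsilon_k\big).$$
Moreover $T^2=(1+o(1))\tau^2+2\sigma^2\log k$, so $T=o(\sqrt k\,|\tau|)$. Thus (4) gives $(\log q_{k,\Lambda})'(1-h)\le-M$, where $M=k^{2\eta}/(2h)$. By (5),
$$\mathbb E_{k,\Lambda}\Theta\le1-h+o(h),\qquad\mathbb E_{k,\Lambda}[1-X_k]\le e^{-M}+1-r_k(2)\le\frac1M+N^{-8}=o(h).$$
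So $v_k(\Lambda)>0$, and Lemma 5 supplies a BNE.

**Loss.** Since $u_i\ge F_i(F-\Theta)-\delta(1-\Theta)^+$,
$$L\le\delta W^\star+\mathbb E\big[(1-\Theta)^+-F(F-\Theta)\big].$$
We bound the integrand on three events.

- If $K<k$, then $F\le\delta$, and the integrand is at most $(1-\Theta)^++\delta|\Theta|$.
- If $K\ge k$ and $\Theta\ge1$, it is at most $\Theta$.
- If $K\ge k$ and $\Theta<1$, it equals $(1-F)(1+F-\Theta)$. Only agents with $Y_i>3T$ can abstain, so this event contributes $O(N^{-8})$.

Chernoff's inequality bounds both $\mathbb P(K\ge k\mid\theta)$ for $\theta\ge1$, and $\mathbb P(K<k\mid\theta)$ for $\theta\le1-3h$, by $e^{-ck^{2\eta}}$. As $W^\star+\mathbb E|\Theta|<2$, for large $N$ we get
$$L\le2\delta+C\big(h^2+e^{-ck^{2\eta}}+N^{-8}\big)\le2\delta+k^{-1+2\eta}.\tag{7}$$
Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

### D. Proof of Theorem 2

**Part (a).** It suffices to show that every subsequence has a further subsequence on which the conclusions hold. In equilibrium, $R=I+\delta Q$, and the terms of $R$ are nonnegative. We have $k\ge1$, since $k=0$ would give $R=0<\delta Q$. We also have $\tau\le1/\alpha$, since higher types lose by acting early.

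*Step 1: $\tau\to-\infty$, $n=O(1)$, and $\delta Q\to0$.* Suppose that $\tau$ is bounded along a subsequence. Then at least $cN$ indices have $\theta_j\in[2,3]$. For these, Lemma 3(a) gives $\int\phi(\theta)(\theta-1)\nu_j\ge c$. So $v_j(\tau)<0$, hence $j<k$, and $R\ge cN$. But $I+\delta Q=o(N)$. Therefore $\tau\to-\infty$.

Suppose next that $n\to\infty$ along a subsequence, and consider $j\in[n/4,n/2]$. By (3), $\theta_j\to1$. At $\theta^\circ=1+\sigma^2/(10|\tau|)$ we have $(N-1)p\ge0.9n$, so (4) gives $(\log q_{j,\tau})'(\theta^\circ)\ge cn|\tau|$. The mirror form of (5) yields
$$\mathbb E_{j,\tau}\Theta\ge\theta^\circ-\frac1{cn|\tau|}>1.$$
All these indices are thus below $k$, and each contributes $\phi(1)+o(1)$ to $R$. So $R\ge cn$. But Lemma 4 gives $I+\delta Q\le C+C\omega n=o(n)$, a contradiction.

Hence $n=O(1)$. It follows that $\delta Q=O(\omega)\to0$ and, by (3), that $\limsup\theta_0\le1$.

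*Step 2: participation converges to a cutoff rule.* Pass to a subsequence on which $\theta_{k-1}\to t\in[-\infty,1]$, and on which $k$ is constant or tends to infinity.

Since $v_{k-1}(\tau)\le0$, the posterior proportional to $\phi\nu_{k-1}$ has positive mean. This mean increases with $\tau$, because $\nu_{k-1}$ is a log-concave function of $\theta-\tau$. If $\theta_{k-1}\le-\epsilon$, raising $\tau$ until $\theta_{k-1}=-\epsilon$ would give a mean of $-\epsilon+o(1)$, by Lemma 3(a). So $t\ge0$. Consequently $k/N\to0$ and $\theta_k\to t$.

Suppose that $j\ge k$, $\theta_j\to t'\in\mathbb R$, and $\lambda_j\to\lambda\in[-\infty,\infty)$ along a subsequence. Lemma 3(b) and $v_j(\lambda_j)=0$ give $\Phi((\lambda-t')/\sigma)=t'$. That is,
$$t'\in[0,1),\qquad\lambda=t'+\sigma\Phi^{-1}(t').\tag{8}$$
The last expression is strictly increasing in $t'$. If $t'<t$, applying (8) also to $\lambda_k\le\lambda_j$ gives a contradiction. Therefore
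$$\lambda_j\to\infty\quad\text{whenever }\theta_j\to t'<t,\ t'\in\mathbb R.\tag{9}$$

Now $\mathbb P(K>j\mid\theta)=\nu_j([\theta,\infty))$. For $\theta>t$, Lemma 3(a) shows that $K<k$ with probability tending to one, so $F\to0$ in probability. For $\theta<t$, choose $j$ with $\theta_j\to t'\in(\theta,t)$. Then $K>j$ with probability tending to one, and (9) gives $F\to1$. Hence $\mathbb E|F-\mathbb 1(\Theta<t)|\to0$.

*Step 3: $t=\lim1/k$.* Fix $z\in\mathbb R$. For large $N$ there is a unique $j$ with $\lambda_j<z\le\lambda_{j+1}$. It satisfies $j\ge k-1$, and $\theta_j\to t$ by (9). Dominated convergence in (2), with bound $Cf(z)$, gives
$$I\to\int\phi(t)g(z\mid t)\,dz=\phi(t).$$
So $R\to\phi(t)$. For each fixed $m\le k$, the term $j=k-m$ of $R$ tends to $t\phi(t)$. If $k$ is constant, this gives $kt=1$. If $k\to\infty$, nonnegativity of the other terms gives $mt\le1$ for every $m$, so $t=0$.

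*Step 4: $k\ne1$.* Suppose that $k=1$. Then $t=1$ and $|\tau|\sim T$. By (8), $\lambda_1\to\infty$, so $v_1(3)>0$. The terms of $D(\tau)$ with $j\ge1$ are nonnegative, so $\mathbb E_{0,\tau}[\hat X_0-\Theta]\le0$. Put $U(\theta)=X_1(\theta)-\theta$. Since $X_1\le\hat X_0+1/N$,
$$\mathbb E_{0,\tau}U-\mathbb E_{1,3}U\le1/N.\tag{10}$$

Condition both posteriors on $[0,2]$. By Lemma 3(b), this changes each expectation by $O(e^{-cT})$. On $[0,2]$, their likelihood ratio $w=q_{1,3}/q_{0,\tau}$ satisfies
$$(\log w)'=\frac{3-\tau}{\sigma^2}-\kappa=\frac{3-\theta}{\sigma^2}+o(1)\in[c,C].$$
Take moments under the conditioned $q_{0,\tau}$. Then $w'\ge c\,\mathbb Ew$ and $U'\le-1$. The difference of the conditioned expectations is therefore
$$-\frac{\operatorname{Cov}(U,w)}{\mathbb Ew}\ge c\operatorname{Var}(\Theta).$$
On $[0,2]$ we have $\nu_0=\kappa Np(1-p)^N\le CT$, while $\int_0^2\phi\nu_0\to\phi(1)$. The conditioned density is thus at most $CT$, so its variance is at least $c/T^2$. Inequality (10) now gives $c/T^2\le1/N+O(e^{-cT})$, which fails for large $N$.

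**Part (b).** Apply Lemma 5 with $\Lambda=\frac32T$, choosing $\tau_-$ and $\tau_+$ so that $\theta_{k-1}$ equals $\frac1{2k}$ and $\frac3{2k}$, respectively. Then $|\tau|\sim T$ and $n\to0$. Consider any sequence of admissible policies with $\theta_{k-1}\to t$.

Since $k\ge2$, Lemma 3(b) applies at $(j,y)=(k,\Lambda)$ and gives $v_k(\Lambda)\to1-t\ge1/4$. This proves (i).

As in Step 3, $I\to\phi(t)$ and $R\to kt\phi(t)$. Lemma 4 gives $\delta Q\to0$. So $\Gamma\to\phi(t)(1-kt)$, which proves (ii). ∎

### E. Proof of Theorem 3

Let $S$ denote the feedback, which is either $K$ or the set of early movers. Write $A_i=A_i^{(1)}$ and $F^\circ=\mathbb 1(\Theta<1)$, and define
$$p_i(\theta)=\mathbb P(A_i=1\mid\theta),\qquad\mu=\sum_ip_i,\qquad\bar\mu=1+\sup_{\theta\ge-1}\mu(\theta).$$
The regret $\ell_i=(1-\Theta)^+-u_i$ is nonnegative, and $L$ is the average of the $\mathbb E\ell_i$.

**Step 1: $L\ge c\delta$.** We have $\ell_i\ge(\Theta-1)^+$ if $A_i=1$, and $\ell_i\ge\delta(1-\Theta)^+$ otherwise. Hence
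$$\mathbb E\ell_i\ge\delta\,\mathbb E\min\big\{\mathbb E[(\Theta-1)^+\mid Y_i],\ \mathbb E[(1-\Theta)^+\mid Y_i]\big\}=c\delta.$$
This settles $a=0$. From now on $a>0$, so eventually $\gamma\ge1/2$ and
$$\ell_i\ge\tfrac12|1-\Theta|\,\mathbb 1(F_i\ne F^\circ).\tag{11}$$

**Step 2: $L\ge N^{-o(1)}/\bar\mu$.** In a BNE, almost surely no agent with $Y_i>1/\alpha$ acts early. So $\mu$ is nonincreasing on $[1/\alpha,\infty)$. With $J=[1/\alpha,1/\alpha+1]$, we also have
$$1-p_i(\theta)\ge\underline g(\theta):=\min_{y\in J}g(y\mid\theta).$$
For $\eta\in(0,1/2)$ and $\theta,\theta'$ in a fixed compact set, Hölder's inequality for Gaussian likelihood ratios gives
$$p_i(\theta)+|p_i'(\theta)|\le C_\eta\,p_i(\theta')^{1-\eta}.$$
Since $\sum_ip_i^{1-\eta}\le N^\eta\mu^{1-\eta}$ and $\eta$ is arbitrary,
$$\bar\mu\le N^{o(1)}\Big(1+\min_{[2,3]}\mu\Big).\tag{12}$$

The decision $F_i$ is a randomized function of $(Y_i,(A_j)_{j\ne i})$. By the same estimates, the Fisher information of these data on $[0,2]$ satisfies
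$$\sigma^{-2}+\sum_{j\ne i}\frac{(p_j')^2}{p_j(1-p_j)}\le\mathcal I,$$
for some $\mathcal I=N^{o(1)}\bar\mu\ge1$. Agents with $p_j\equiv0$ are omitted from the sum.

The laws of the data at $1-x$ and $1+x$ are thus within total variation $x\sqrt{\mathcal I}$. For $x\le1/(2\sqrt{\mathcal I})$, the probabilities of $F_i\ne F^\circ$ at these two states sum to at least $1/2$. Integrating (11) gives $L\ge c/\mathcal I$.

**Step 3: incentives bound $\bar\mu$.** Suppose that $L\le N^{-\epsilon}$ for a fixed $\epsilon>0$. By Step 2, $\bar\mu\ge N^{\epsilon-o(1)}$. We claim that
$$\bar\mu\le N^{1-a'/\alpha+o(1)}\quad\text{for every }a'\in(0,a).\tag{13}$$
The idea is that a small loss makes the feedback accurate, and accurate feedback makes waiting attractive.

*An accurate public rule.* By (11), $\mathbb P(F_i\ne F^\circ)\le\sqrt L+2\mathbb E\ell_i/\sqrt L$. Averaging gives $\mathbb E|F-F^\circ|\le3\sqrt L$.

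Choose an agent $j$ with $\mathbb E\ell_j\le L$. Let $\chi_0(S)$ be the probability that she acts late after $S$, averaged uniformly over her signals in $J$. Set $\chi_0=0$ at histories incompatible with her delaying. Since she delays on $J$,
$$\int\phi(\theta)\,\underline g(\theta)\,\mathbb E\big[|\chi_0-F^\circ|\ \big|\ \theta,A_j=0\big]\,d\theta\le\mathbb P(F_j\ne F^\circ)\le3\sqrt L.$$

Put $\eta=\sqrt{\epsilon/8}$. On $|\theta|\le\eta T$ we have $\underline g\ge N^{-\eta^2-o(1)}$. Removing the condition $A_j=0$ costs at most $p_j(\theta)$. To bound this, note that $\mathbb E[A_j(\Theta-1)^+]\le L$, so $p_j(\theta')\le CL$ for some $\theta'\in[2,3]$. By Cauchy–Schwarz, on $|\theta|\le\eta T$,
$$p_j(\theta)\le\sqrt{p_j(\theta')}\,e^{(\theta-\theta')^2/(2\sigma^2)}\le N^{-\epsilon/2+\eta^2+o(1)}.$$

Let $\mathcal E=\{K\ge3\bar\mu\}$ and $\chi=\max\{\chi_0,\mathbb 1_{\mathcal E}\}$. Chernoff's inequality gives $\mathbb P(\mathcal E\mid\theta)\le e^{-c\bar\mu}$ for $\theta\ge-1$. Define
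$$\xi=|\chi-F^\circ|+F^\circ(1-F)\in[0,2],\qquad\bar\xi(\theta)=\mathbb E[\xi\mid\theta].$$
The preceding bounds give
$$\int_{|\theta|\le\eta T}\phi\,\bar\xi\le N^{-\epsilon/2+\eta^2+o(1)}.\tag{14}$$

*States with many early movers.* Let $\mathcal T=\{\theta:\mu(\theta)\ge6\bar\mu\}$, a subset of $(-\infty,-1)$. There $\mathbb P(\mathcal E^c\mid\theta)\le e^{-c\bar\mu}$.

An agent can deviate by always joining late on $\mathcal E$, without affecting anyone else's action. This is unprofitable, so $\mathbb E[-\Theta\,\mathbb 1_{\mathcal E}(1-F_i)]\le0$. Consequently
$$\mathbb P(\mathcal E,\ F_i=0,\ \Theta\le-1)\le\mathbb E[\Theta^+\mathbb 1_{\mathcal E}]\le e^{-c\bar\mu}.$$
For $\Theta\in\mathcal T$ we have $\xi\le2\cdot\mathbb 1_{\mathcal E^c}+\mathbb 1_{\mathcal E}(1-F)$. Hence
$$\int_{\mathcal T}\phi\,\bar\xi\le3e^{-c\bar\mu}.\tag{15}$$

*The deviation.* Let $y_0=-T\sqrt{a'/\alpha}$. Then $\mathbb E[(\Theta-1)^+\mid Y=y_0]=N^{-a'+o(1)}$. By monotonicity in $y$, for large $N$ and all $y\ge y_0$,
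$$\delta\,\mathbb E[(1-\Theta)^+\mid y]\le\tfrac12\mathbb E[(\Theta-1)^+\mid y].\tag{16}$$

Let agent $i$ deviate whenever she would act early and $Y_i\ge y_0$. She delays instead, and then acts with probability $\chi(S)$. She gives up at most $1-\Theta$. She receives at least $\gamma(1-\Theta)^+-(1+|\Theta|)\xi_i$, where $\xi_i\le\xi$ is defined like $\xi$, with $\frac1N\sum_{m\ne i}(1-F_m)$ in place of $1-F$.

Given $\theta$, the feedback and the others' actions now have their equilibrium law conditional on $A_i=0$. So the conditional mean of $\xi_i$ is at most $\min\{2,\bar\xi/\underline g\}$. Summing the equilibrium inequalities over $i$ and using (16) gives
$$\frac12\sum_i\mathbb E\big[A_i\mathbb 1(Y_i\ge y_0)(\Theta-1)^+\big]\le\int\phi(\theta)(1+|\theta|)\,\mu(\theta)\min\Big\{2,\frac{\bar\xi(\theta)}{\underline g(\theta)}\Big\}\,d\theta.$$

Split the integral into three regions.

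- On $\mathcal T$, use $\mu\le N$. The part with $|\theta|>\log N$ is $o(1)$ by the Gaussian tail. The rest is $o(1)$ by (15), because $1/\underline g\le e^{C\log^2N}$ there and $\bar\mu\ge N^{\epsilon-o(1)}$.
- Outside $\mathcal T$, we have $\mu<6\bar\mu$. The part with $|\theta|>\eta T$ is at most $\bar\mu N^{-\sigma^2\eta^2+o(1)}$.
- By (14), the remaining part is at most $\bar\mu N^{-\epsilon/2+2\eta^2+o(1)}=\bar\mu N^{-\epsilon/4+o(1)}$.

The integral is therefore at most $\bar\mu N^{-c}$. Signals below $y_0$ contribute at most $N\Phi((y_0-1)/\sigma)=N^{1-a'/\alpha+o(1)}$ to $\sum_i\mathbb E[A_i(\Theta-1)^+]$. Together with (12), this gives
$$\bar\mu N^{-o(1)}\le\sum_i\mathbb E[A_i(\Theta-1)^+]\le2\bar\mu N^{-c}+N^{1-a'/\alpha+o(1)},$$
which proves (13).

**Step 4: conclusion.** Suppose that $L\le N^{-\beta(a)-\epsilon}$ along a subsequence. Step 1 forces $\beta(a)<a$, so $\beta(a)=(1-a/\alpha)^+$. Step 2 gives $\bar\mu\ge N^{\beta(a)+\epsilon-o(1)}$. This contradicts (13) for any $a'\in(0,a)$ with $1-a'/\alpha<\beta(a)+\epsilon$. ∎
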